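\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Optimizing Through Noisy Fixed Points Without Smoothness: Optimal Complexity and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-sequence stochastic approximation (MSSA) solves coupled strongly monotone equations at the single-sequence rates, even when their fixed points are not smooth. To minimize an objective through these fixed points, however, the theory needs Lipschitz Jacobians, which brings smoothness back. This paper determines the cost of minimization when the operators and the objective are only Lipschitz. Let $d$ be the dimension of the decision variable, $\sigma$ the noise level and $\Delta$ the initial gap, and let the sampled Jacobians have bounded variance in Frobenius norm. For any fixed number of sequences, $\tO(d\sigma\Delta\delta^{-2}\epsilon^{-3})$ oracle calls suffice to find a $(\delta,\epsilon)$-Goldstein stationary point. This many are necessary, up to logarithms, once $d$ exceeds roughly $\Delta/(\sigma\epsilon)$. For a smooth and strongly convex reduced objective the complexity is $\tilde\Theta(d\sigma^2\epsilon^{-4})$ in every dimension. The algorithms use only sampled values of the operators and the objective, while the lower bounds allow derivatives of every order. Thus, without smoothness, implicit differentiation has no worst-case advantage beyond logarithms. We obtain optimal rates for bilevel optimization with second-order oracles but without Lipschitz Hessians, and for nonsmooth stochastic compositional optimization.
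\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} learning problems tune a variable $x\in\R^d$ through the solution of equations that can only be sampled. Given operators $h_1,\dots,h_N$, let the fixed points $y^\diamond(x)=(y_1^\diamond(x),\dots,y_N^\diamond(x))$, with $y_n^\diamond(x)\in\R^{d_n}$, solve
\begin{equation}
h_n(x,y_1^\diamond(x),\dots,y_n^\diamond(x))=0,\qquad n\in[N].
\end{equation}
The task is
\begin{equation}\label{prob}
\min_{x\in\R^d}\ F(x):=f(x,y^\diamond(x)).
\end{equation}
Bilevel optimization, compositional optimization and the training of equilibrium networks have this form. Multi-sequence stochastic approximation (MSSA) runs one secondary sequence for each equation. It moves the main sequence $x$ along a main operator $v$ that equals $\nabla F$ at the fixed points.

Huang, Wu, Ma and Ling \cite{huang} proved that single-timescale MSSA attains the dimension-free rates $\tO(K^{-1})$ and $\cO(K^{-1/2})$ after $K$ iterations, without smoothness of the fixed points. Their theorems take a Lipschitz main operator as given. In \eqref{prob}, this operator is assembled from $\nabla f$ and the Jacobians of the $h_n$. The hypothesis is then verified by assuming that these derivatives are Lipschitz, which makes $y^\diamond$ smooth after all. In their bilevel application, only the adjoint fixed point may be nonsmooth. Lower levels such as the squared-hinge support vector machine, the elastic net or a ReLU equilibrium layer are not covered.

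\textbf{Related Works.} Finite-time rates for root finding are given in \cite{shen,huang,chandak}. With Lipschitz Hessians, stochastic bilevel optimization is dimension-free, both with second-order oracles \cite{soba,huang} and with first-order oracles. The optimal accuracy exponents for the latter were found recently \cite{gu,pan,wu}.

Less is known without smoothness. Nonsmooth implicit differentiation \cite{bolte} and nonsmooth multi-level composition \cite{rusz} have asymptotic guarantees. The work of \cite{grazzi} gives rates for approximating a generalized derivative at one point, for piecewise smooth maps. Finite-time guarantees for the whole problem usually target Goldstein stationarity \cite{zhang,cutkosky}. Derivative-free methods with polynomial dependence on $d$ are known for stochastic equilibrium constraints \cite{cui}. For two-level composition, \cite{liu} needs $\cO(d^{3.5}\delta^{-3}\epsilon^{-5})$ calls. For linearly constrained lower levels with exact gradients, \cite{kornowski} obtains $\tO(d\delta^{-1}\epsilon^{-3})$ and asks for dimension-free rates without extra oracles. Such rates are pursued in \cite{khanduri,phan}.

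We know of no matching upper and lower bounds for \eqref{prob} with noisy, merely Lipschitz operators and sampled Jacobians. We therefore ask: \textit{What does it cost to optimize through noisy fixed points that are only Lipschitz, and do derivatives reduce this cost?} Table \ref{tab} summarizes the answer.

\begin{table}[h]
\centering
\caption{Oracle calls for fixed $\sigma$ and $\Delta$. The last two rows take $r=\cO(1)$, with $r$ defined in Remark \ref{rmk:r}.}
\label{tab}
\begin{tabular}{c|c|c|c|c|c}
\hline\hline
 & Lipschitz Jacobians & Oracle & Smooth, strongly convex & Smooth, nonconvex & Nonsmooth\\
\hline
\cite{huang}, bilevel & required & derivative & $\tO(\epsilon^{-2})$ & $\cO(\epsilon^{-4})$ & --\\
\cite{liu}, composition & not required & value & -- & -- & $\cO(d^{3.5}\delta^{-3}\epsilon^{-5})$\\
Theorems \ref{thm:sc} and \ref{thm:nc} & not required & value & $\tO(d\epsilon^{-4})$ & $\tO(d\epsilon^{-5})$ & $\tO(d\delta^{-2}\epsilon^{-3})$\\
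Theorem \ref{thm:lb} & not assumed & local & $\tilde\Omega(d\epsilon^{-4})$ & $\tilde\Omega(d\epsilon^{-5})$ & $\tilde\Omega(d\delta^{-2}\epsilon^{-3})$\\
\hline\hline
\end{tabular}
\end{table}

\textbf{Our contributions.}

\noindent\textbf{C1)} We give algorithms for \eqref{prob} with any number of sequences, under Lipschitz continuity alone. They need no derivatives. For nonconvex $F$, the leading cost is that of tracking the operators along the path of the main sequence, and it grows with the length of this path rather than with the number of steps.

\noindent\textbf{C2)} We prove matching lower bounds for all randomized algorithms. They hold even if samples can be reused and each call reveals the sample in a whole neighborhood of the query.

\noindent\textbf{C3)} We apply the results to bilevel and compositional optimization. The Lipschitz Hessian assumption that remains in \cite{huang} cannot be removed by any algorithm. Without it, the mean-square rate $\tO(K^{-1})$ for strongly convex objectives becomes $\tilde\Theta(\sqrt{d/K})$.

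\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\nabla$ for gradients and Jacobians, and $[N]=\{1,\dots,N\}$. In the upper bounds, $C$ denotes constants that depend only on $N$ and the constants $\mu,\ell,\mu_0,L$ of the assumptions. The symbols $\tO,\tilde\Omega,\tilde\Theta$ hide such constants and logarithmic factors. The vector $Z\sim\cN(0,I_d)$ is always freshly drawn, and $F_s(x):=\E F(x+sZ)$. The Goldstein subdifferential $\partial_\delta F(x)$ is the convex hull of all Clarke subgradients at points within distance $\delta$ of $x$. A random point $\hat x$ is \emph{$(\delta,\epsilon)$-stationary} if $\E\dist(0,\partial_\delta F(\hat x))\le\epsilon$.

\section{Optimal Complexity Without Smoothness}

Let $\cH=(h_1,\dots,h_N,f)$, viewed as one map of $z=(x,y_1,\dots,y_N)$.

\begin{assumption}[Strong monotonicity]\label{a1}
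Each $h_n$ is $\mu$-strongly monotone in $y_n$, where $0<\mu\le1$.
\end{assumption}

\begin{assumption}[Lipschitz continuity]\label{a2}
The map $\cH$ is $\ell$-Lipschitz, where $\ell\ge1$. Also, $\|y^\diamond(0)\|\le\ell$ and $|F(0)|\le\ell$.
\end{assumption}

\begin{assumption}[Noise]\label{a3}
We have $\cH(z)=\E\cH(z;\zeta)$, where the samples are jointly measurable and locally Lipschitz in $z$, and
\[
\E\|\cH(z;\zeta)-\cH(z)\|^2\le\sigma^2\ \text{ for all }z,\qquad \E\|\nabla\cH(z;\zeta)\|^2\le\ell^2\ \text{ for almost all }z.
\]
\end{assumption}

\begin{remark}[Rank of the noise]\label{rmk:r}
We fix $r\in[1,d]$ such that either $r=d$, or $\E\|\nabla\cH(z;\zeta)-\nabla\cH(z)\|_F^2\le r\ell^2$ for almost all $z$. This is not an additional assumption, since $r=\min\{d,1+\sum_nd_n\}$ always qualifies. If the Jacobians have bounded variance in Frobenius norm, then $r=\cO(1)$.
\end{remark}

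An oracle call selects a point and a sample, which is either a new independent draw or one drawn earlier. The \emph{value oracle} returns $\cH(z;\zeta)$. The \emph{derivative oracle} also returns one vector--Jacobian product, where the Jacobian exists. The \emph{local oracle} returns the germ of $\cH(\cdot;\zeta)$ at $z$, and hence every derivative that exists there.

\begin{lemma}[Reduction to one contraction]\label{l1}
Suppose Assumptions \ref{a1}--\ref{a3} hold. Add the operator $h_{N+1}=y_{N+1}-f$ and let $\beta=\mu/\ell^2$. After a rescaling of $y_1,\dots,y_N$, the map $\cT(x,y)=(y_n-\beta h_n)_{n\in[N+1]}$ is $C$-Lipschitz and is a $q$-contraction in $y$, with $q<1$ depending only on $\mu,\ell,N$. Its fixed point $y^*(x)$ is $C$-Lipschitz and has last coordinate $F(x)$.

Regard $\nu(z):=\cT(z;\cdot)-\cT(z)$ as a function of $\zeta$, with $L^2$ norm $\|\cdot\|_\zeta$. Let $\nu^*(x)=\nu(x,y^*(x))$ and $\bar\nu(x)=\E_Z\nu^*(x+sZ)$. Then
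\begin{equation}\label{noise}
\|\nu(z)\|_\zeta\le C\sigma,\qquad \|\nu(z)-\nu(z')\|_\zeta\le C\|z-z'\|,\qquad \E_Z\|\nu^*(x+sZ)-\bar\nu(x)\|_\zeta^2\le Crs^2 .
\end{equation}
\end{lemma}

\subsection{Challenges in Optimizing Without Smoothness}

When the Jacobians have no modulus of continuity, their values at an approximate fixed point say nothing about $\nabla F$. Gaussian smoothing \cite{nesterov} repairs this. If a surrogate is within $\tau$ of $F$, the gradients of the two smoothed functions differ by at most $\tau/s$. The perturbation $sZ$ must stay in a ball of radius $\delta$, so $s\approx\delta/\sqrt d$. The fixed points are therefore needed to accuracy $\tau\approx\epsilon\delta/\sqrt d$.

Reaching this accuracy from scratch costs $d\sigma^2/(\delta\epsilon)^2$ calls. A derivative-free method takes $d\Delta/(\delta\epsilon^3)$ steps \cite{ks}, so the direct combination costs $d^2\sigma^2\Delta\delta^{-3}\epsilon^{-5}$. We avoid this product in three ways. First, accurate operator values are stored at \emph{anchors} along the path and updated on a dyadic schedule, a form of nested variance reduction \cite{zhou}. Second, each anchor is placed at a randomly perturbed point. By \eqref{noise}, the noise at two perturbed points differs by only $s\sqrt r$, although the points are $s\sqrt d$ apart. Concentration was used in a similar way for scalar objectives in \cite{ks}. Third, the remaining bias is reduced by randomized multilevel Monte Carlo \cite{blanchet,asi}.

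\subsection{Analysis for Secondary Sequences}

Fix $\epsilon\in(0,1/2]$ and $s\le d^{-1/2}$, and set
\[
\tau=\epsilon s,\qquad \rho=s\sqrt r .
\]
An anchor $(c',z',a')$ consists of a center $c'\in\R^d$, a point $z'$ and an estimate $a'$ of $\cT(z')$. Its error is $e'=a'-\cT(z')$. With $b$ fresh samples it defines
\begin{equation}\label{That}
\hat\cT(z)=a'+\frac1b\sum_{i=1}^b\big(\cT(z;\zeta_i)-\cT(z';\zeta_i)\big).
\end{equation}
The \emph{empty anchor} uses the plain average of the $\cT(z;\zeta_i)$. For it we set $e'=0$ and $\nu(z')=0$.

A \emph{forward pass} at $X=c+sZ$ with batch size $b$ runs
\begin{equation}\label{fwd}
y^0=\omega^0,\qquad y^{k+1}=\hat\cT^k(X,y^k)+\omega^{k+1},\qquad 0\le k<P:=\lceil C\log(b(2+\|c\|)/s)\rceil .
\end{equation}
The $\hat\cT^k$ are independent copies of \eqref{That}. The $\omega^k$ are independent and uniform on the ball of radius $s/\sqrt b$, and serve only to avoid points of nondifferentiability. All secondary sequences share the step size $\beta$. We write $\hat F_b(X)$ for the last coordinate of $y^P$.

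\begin{lemma}[Convergence of a forward pass]\label{l2}
Let $y'(x)$ be the fixed point of $\cT(x,\cdot)+e'$, so that $\|y'(x)-y^*(x)\|\le C\|e'\|$. Define
\[
U(Z)=\|e'\|+\|\nu^*(c+sZ)-\nu(z')\|_\zeta+s+s^2\|Z\| .
\]
There is a constant $b_0$ such that for $b\ge b_0$, conditionally on the anchor, $c$ and $Z$,
\[
\E\|y^P-y'(X)\|^2\le CU(Z)^2/b .
\]
\end{lemma}

To build an anchor with center $c$ from a parent anchor, run one forward pass, put $z=(X,y^P)$, and put $a=\hat\cT(z)$ with one more fresh batch. We call the new anchor \emph{accurate} if
\begin{equation}\label{acc}
\E\|a-\cT(z)\|^2\le\tau^2,\qquad \E\|\nu(z)-\bar\nu(c)\|_\zeta^2\le C_0\rho^2 ,
\end{equation}
where the expectations are unconditional and $C_0$ is fixed in Appendix \ref{appB}.

Suppose that centers $c^0,\dots,c^{S-1}$ arrive one at a time, with $\|c^{t+1}-c^t\|\le D$. They may depend on all earlier randomness. Let $n_0=\lceil\rho/D\rceil$ and $D'=n_0D$, and let $J'\ge0$ be the least integer with $2^{J'}D'\ge\sigma$. Anchor $i\ge0$ has center $c^{in_0}$. Its level $j$ is the largest integer in $[0,J']$ such that $2^j$ divides $i$. Its parent is anchor $i-2^j$ if $j<J'$, and the empty anchor if $j=J'$. Its batch size is $\lceil C(J'+1)(2^jD')^2/\tau^2\rceil$.

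\begin{lemma}[Cost of tracking]\label{l3}
All these anchors are accurate, and each $c^t$ is within $\rho$ of the center of the latest one. With $\bar\sigma=\sigma+\rho+D$, building them takes $\tO\big(\bar\sigma(SD+\bar\sigma)/\tau^2\big)$ value calls.
\end{lemma}

\subsection{Estimation of the Main Operator}

Let $J=\lceil\log_2(r/\epsilon^2)\rceil$ and $b_j=2^jb_0$. We give two estimators of $\nabla F_s(c)$.

\emph{Value estimator.} Draw $j\in[J]$ with probability $p_j\propto2^{-j}$. With independent forward passes, let
\begin{equation}\label{zo}
\tilde F(X)=\hat F_{b_0}(X)+\frac{\hat F_{b_j}(X)-\hat F_{b_{j-1}}(X)}{p_j},\qquad v=\frac{\tilde F(c+sZ)-\tilde F(c-sZ)}{2s}\,Z .
\end{equation}

\emph{Derivative estimator.} Run one forward pass with batch size $b_J$. Let $A^k$ be the average of $b_0$ fresh sampled Jacobians of $\cT$ at $(X,y^k)$, and let $\psi^P$ be the last coordinate vector. Splitting each product into its $x$ and $y$ parts, compute
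\begin{equation}\label{bp}
(v_k,\psi^k)=(A^k)^\top\psi^{k+1},\quad k=P-1,\dots,0,\qquad v=\sum_kv_k .
\end{equation}

\begin{lemma}[Bias and variance]\label{l4}
Suppose the anchor is accurate and $\|c-c'\|\le\rho$. Let $\mathcal F$ be the history, including $c$ and the anchor. Both estimators satisfy
\[
\E\big\|\E[v\mid\mathcal F]-\nabla F_s(c)\big\|^2\le C\epsilon^2,\qquad \E\|v\|^2\le G^2 .
\]
For \eqref{zo}, $G^2=CJrd$ and the expected cost is $\tO(1)$. For \eqref{bp}, $G^2=C$ and the cost is $\tO(r/\epsilon^2)$.
\end{lemma}

With the better available estimator, the product of $G^2$ and the cost is $\tO(\Gamma)$, where
\[
\Gamma=rd\ \text{ for the value oracle},\qquad \Gamma=r\min\{d,\epsilon^{-2}\}\ \text{ for the derivative oracle}.
\]

\subsection{Analysis for Strongly Convex Objectives}

A Lipschitz function on $\R^d$ cannot be strongly convex, so here we add a known differentiable term $\varphi$.

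\begin{assumption}[Strong convexity]\label{a4}
The function $\Phi=\varphi+F$ is $\mu_0$-strongly convex, and its minimizer satisfies $\|x^*\|\le\ell$. Both $\nabla F$ and $\nabla\Phi$ are $L$-Lipschitz.
\end{assumption}

Set $s=\epsilon/\sqrt d$ and $x^0=0$. At iteration $t$, build an anchor with center $x^t$ from the empty anchor. Average $\lceil G^2/\epsilon^2\rceil$ estimates at $x^t$ into $\bar v^t$, and update
\begin{equation}\label{gd}
x^{t+1}=x^t-L^{-1}(\nabla\varphi(x^t)+\bar v^t).
\end{equation}

\begin{theorem}\label{thm:sc}
Suppose Assumptions \ref{a1}--\ref{a4} hold and $\epsilon\le1/2$. Run with $\epsilon/C$ in place of $\epsilon$, the method \eqref{gd} returns $\hat x$ with $\E\|\hat x-x^*\|^2\le\epsilon^2$. Its expected number of calls is
\[
\tO\left(\frac{d\sigma^2}{\epsilon^4}+\frac{\Gamma}{\epsilon^2}\right).
\]
\end{theorem}

\subsection{Analysis for Nonconvex Nonsmooth Objectives}

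We now assume neither convexity nor smoothness of $F$.

\begin{assumption}[Bounded gap]\label{a5}
$F(0)-\inf F\le\Delta$.
\end{assumption}

The main sequence follows the online-to-nonconvex conversion of \cite{cutkosky}. Set
\[
s=\frac{\delta}{2(\sqrt d+\sqrt{2\log(1/\epsilon)})},\quad M=\Big\lceil\frac{G^2}{\epsilon^2}\Big\rceil,\quad S=M\Big\lceil\frac{\Delta}{\delta\epsilon}\Big\rceil,\quad D_0=\frac{\delta}{2M},\quad \alpha=\frac{2D_0}{G\sqrt M}.
\]
Start from $x^0=w^0=0$. For $0\le t<S$, draw $\lambda^t$ uniformly from $[0,1]$, compute an estimate $v^t$ at $c^t=x^t+\lambda^tw^t$, and update
\begin{equation}\label{o2nc}
x^{t+1}=x^t+w^t,\qquad w^{t+1}=\operatorname{Proj}_{\|w\|\le D_0}(w^t-\alpha v^t).
\end{equation}
The anchors follow Lemma \ref{l3} with $D=2D_0$. The output is $x^{iM}$, with $i$ uniform on $\{0,\dots,S/M-1\}$.

\begin{theorem}\label{thm:nc}
Suppose Assumptions \ref{a1}--\ref{a3} and \ref{a5} hold, $\delta\le\min\{1,\sigma,\Delta\}$ and $\epsilon\le\min\{1/2,\Delta/\sigma\}$. Run with $\epsilon/C$ in place of $\epsilon$, the method \eqref{o2nc} returns a $(\delta,\epsilon)$-stationary point of $F$. Its expected number of calls is
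\[
\tO\left(\frac{d\sigma\Delta}{\delta^2\epsilon^3}+\frac{\Gamma\Delta}{\delta\epsilon^3}\right).
\]
\end{theorem}

\subsection{Matching Lower Bounds}

The first terms in Theorems \ref{thm:sc} and \ref{thm:nc} are unavoidable, already for bilevel problems.

\begin{theorem}\label{thm:lb}
There are universal constants $c,C>0$ with the following property. Consider instances of Assumptions \ref{a1}--\ref{a3} with $N=1$, $h_1=\nabla_{y_1}g$ for some function $g$, $\mu=1/2$, $\ell=4$, $r=1$ and continuously differentiable samples. Consider any randomized algorithm with the local oracle.

$(a)$ Let $d\ge1$, $\epsilon\le c\min\{\sigma,1/\sigma\}$ and $\Lambda=\log(d\sigma/\epsilon^2)$. Suppose the algorithm attains $\E\|\hat x-x^*\|^2\le\epsilon^2$ on all such instances that satisfy Assumption \ref{a4} with $\varphi=\frac12\|x\|^2$, $\mu_0=1/2$ and $L=2$. Then on one of them its expected number of calls is at least
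\[
c\,d\sigma^2/(\epsilon^4\Lambda).
\]

$(b)$ Let $\delta\le c\min\{1,\sigma\}$, $\epsilon\le c\min\{\Delta/\sigma,\sigma/\Delta\}$, $\Lambda=\log(d\sigma/(\delta\epsilon))$ and $d\ge C\Lambda\Delta/(\sigma\epsilon)$. Suppose the algorithm returns a $(\delta,\epsilon)$-stationary point on all such instances that satisfy Assumption \ref{a5} and have $(\epsilon/\delta)$-Lipschitz $\nabla f$ and $\nabla F$. Then on one of them its expected number of calls is at least
\[
c\,d\sigma\Delta/(\delta^2\epsilon^3\Lambda).
\]
\end{theorem}

In part $(b)$, the objective descends along about $\Delta/(\sigma\epsilon)$ hidden orthogonal directions, each over a distance of order $\sigma$. At an uninformed query, the next direction changes $F$ by only $\tO(\epsilon\delta/\sqrt d)$. The lower level erases this change unless the query is equally close to an unknown vector, which we call a key. Each key is the mean of a distribution with variance of order $\sigma^2$, so each direction costs $\tilde\Omega(d\sigma^2/(\delta\epsilon)^2)$ calls.

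Randomly rotated chains, and the lengthening of their links to respect a mean-square Lipschitz condition, come from \cite{carmon,arjevani}. Placing only the front of the chain in the lower level appears in \cite{pan,wu}. Hiding a slope under a perturbation of order $d^{-1/2}$ appears in approximately convex optimization \cite{risteski}.

\begin{remark}[When the bounds match]
The first term of Theorem \ref{thm:nc} dominates whenever $\Gamma=\cO(d\sigma/\delta)$. For $r=\cO(1)$ this always holds, with the value oracle. For arbitrary $r$, it holds with the value oracle if $\delta\le\sigma/r$, and with the derivative oracle if $\delta\le\sigma\epsilon^2d/r$. The first term of Theorem \ref{thm:sc} dominates with the value oracle if $\epsilon\le\sigma/\sqrt r$. We do not claim that the terms involving $\Gamma$ are optimal.
\end{remark}

\section{Application to Bilevel Optimization}

Consider
\begin{equation}\label{bo}
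\min_x\ F(x)=f(x,y^\diamond(x)),\qquad y^\diamond(x)=\arg\min_y g(x,y).
\end{equation}
This is \eqref{prob} with $N=1$ and $h_1=\nabla_yg$. The derivative oracle supplies the sampled gradients and Hessian--vector products used by the algorithm SOBA \cite{soba}.

\begin{lemma}[Verifying the assumptions]\label{l5}
Suppose $g(x,\cdot)$ is strongly convex uniformly in $x$, and $f$ and $\nabla_yg$ are Lipschitz. Suppose the samples of $f$ and $\nabla_yg$ are locally Lipschitz and unbiased, with bounded variance.

$(a)$ If the samples of $\nabla f$, $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ have bounded Frobenius variance almost everywhere, then Assumptions \ref{a1}--\ref{a3} hold with $r=1$.

$(b)$ Suppose instead that the samples of $f$ and $\nabla_yg$ have square-integrable Lipschitz constants. Add to $g$ any proper closed convex function of $y$ whose proximal map is available. The resulting problem has the form \eqref{prob} and satisfies Assumptions \ref{a1}--\ref{a3}.
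\end{lemma}

Part $(b)$ covers $\ell_1$ penalties and convex constraints that do not depend on $x$.

\begin{corollary}\label{c1}
Consider the class of Lemma \ref{l5}$(a)$ with $\sigma,\Delta>0$ fixed and with fixed regularity constants that admit the instances of Theorem \ref{thm:lb}. For small $\delta$ and $\epsilon$, the optimal number of calls is the same for all three oracles:
\begin{itemize}
\item $\tilde\Theta(d\epsilon^{-4})$ for $\E\|\hat x-x^*\|^2\le\epsilon^2$ under Assumption \ref{a4};
\item $\tilde\Theta(d\epsilon^{-5})$ for $\E\|\nabla F(\hat x)\|\le\epsilon$ under Assumption \ref{a5}, when $\nabla F$ is Lipschitz;
\item $\tilde\Theta(d\delta^{-2}\epsilon^{-3})$ for $(\delta,\epsilon)$-stationarity under Assumption \ref{a5}.
\end{itemize}
The last two lower bounds require $d\ge C\Lambda\Delta/(\sigma\epsilon)$.
\end{corollary}

\begin{remark}[Comparisons with earlier rates]
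With Lipschitz Hessians, SOBA needs $\tO(\epsilon^{-2})$ and $\cO(\epsilon^{-4})$ calls for the first two tasks \cite[Corollary 1]{huang}. That result removed the Lipschitz third derivatives assumed in \cite{soba} at no cost. Corollary \ref{c1} shows that no algorithm can remove the next order for free. The instances of Theorem \ref{thm:lb}$(b)$ with $\delta=\epsilon$ meet all the conditions for the nonconvex case in \cite[Lemma 5]{huang}, except a uniform Lipschitz bound on the Hessian blocks. In particular, assuming that $F$ is smooth does not restore a dimension-free rate.
\end{remark}

\section{Application to Compositional Optimization}

Consider
\begin{equation}\label{comp}
\min_x\ F(x)=\phi_{N+1}\circ\dots\circ\phi_1(x),\qquad \phi_n=\E\phi_n(\cdot;\zeta),
\end{equation}
where the samples have total variance at most $\sigma^2$ and square-integrable Lipschitz constants. With $y_0=x$, take $h_n=y_n-\phi_n(y_{n-1})$ and $f=\phi_{N+1}(y_N)$. Assumptions \ref{a1}--\ref{a3} then hold with $\mu=1$.

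\begin{corollary}\label{c2}
Under Assumption \ref{a5} and for $\delta,\epsilon$ as in Theorem \ref{thm:nc}, a $(\delta,\epsilon)$-stationary point of \eqref{comp} can be found with
\[
\tO\left(\frac{d\Delta(\sigma+r\delta)}{\delta^2\epsilon^3}\right)
\]
function evaluations in expectation. Under the parameter conditions of Theorem \ref{thm:lb}$(b)$, $\tilde\Omega(d\sigma\Delta\delta^{-2}\epsilon^{-3})$ calls to the local oracle are necessary, even for $N=r=1$ and a deterministic outer function.
\end{corollary}

Since $r\le d$, this improves the $\cO(d^{3.5}\delta^{-3}\epsilon^{-5})$ bound of \cite{liu} in each of $d$, $\delta$ and $\epsilon$, and extends it to any depth. It also separates composition from single-level optimization, where $\cO(\delta^{-1}\epsilon^{-3})$ stochastic gradients suffice in any dimension \cite{cutkosky}.

\section{Conclusions}

For sampled Jacobians of bounded Frobenius variance, we have determined up to logarithms the cost of optimizing through noisy Lipschitz fixed points. The cost is linear in the dimension and is attained without derivatives. Some questions remain. Our methods have a short inner loop and evaluate each sample at two points, and their constants grow exponentially with $N$. The nonconvex complexity is not settled when $\Gamma\gg d\sigma/\delta$ or $d\ll\Delta/(\sigma\epsilon)$.

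\appendices

\section{Proof of Lemma \ref{l1}}

Each $h_n$ with $n\le N+1$ is $\mu$-strongly monotone and $\ell$-Lipschitz in $y_n$. Hence $y_n\mapsto y_n-\beta h_n$ has Lipschitz constant $q_0=(1-\mu^2/\ell^2)^{1/2}$. Rescale $y_n$ to $\kappa^{n-N-1}y_n$, where $\kappa\le1/2$ satisfies $q:=q_0+2\beta\ell\kappa<1$. If the rescaled blocks of two points differ by $t_1,\dots,t_{N+1}$ in norm, then the $n$th blocks of their images differ by at most $q_0t_n+\beta\ell\sum_{i<n}\kappa^{n-i}t_i$. By Young's convolution inequality, $\cT(x,\cdot)$ is a $q$-contraction. The last block is not rescaled, and the claims about $y^*$ follow.

By the theorems of Rademacher and Fubini, there is a null set $\mathcal Z$ outside which $\cT$ and almost every sample are differentiable and the Jacobian moment bounds hold. We may also assume $\E\nabla\cT(z;\zeta)=\nabla\cT(z)$ there, since both sides represent the same distributional derivative.

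The first bound in \eqref{noise} is Assumption \ref{a3}. For the second, almost every translate of the segment $[z,z']$ meets $\mathcal Z$ in a set of length zero. Integrate the Jacobian along such a translate, let the translation tend to zero, and apply Fatou's lemma. In particular, $\nu^*$ and $\bar\nu$ are $C$-Lipschitz, which gives the third bound when $r=d$.

If $r<d$, put $\nu_w(x)=\nu(x,y^*(x)+w)$ and $X=x+sZ$. For almost every $w$, the point $(X,y^*(X)+w)$ almost surely avoids $\mathcal Z$. The chain rule then gives $\E\|\nabla\nu_w(X;\zeta)\|_F^2\le Cr$. The Gaussian Poincar\'e inequality, applied to each coordinate of each sample, gives $\E_Z\|\nu_w(X)-\E_Z\nu_w(X)\|_\zeta^2\le Crs^2$. Since $\|\nu_w-\nu^*\|_\zeta\le C\|w\|$, letting $w\to0$ finishes the proof. \qed

\section{Proofs of Lemmas \ref{l2} and \ref{l3}}\label{appB}

\emph{Lemma \ref{l2}.} Given $y^k$, the vector $\hat\cT^k(X,y^k)$ has mean $\cT(X,y^k)+e'$ and variance $\|\nu(X,y^k)-\nu(z')\|_\zeta^2/b$. By \eqref{noise},
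\begin{equation}\label{dn}
\|\nu(X,y^k)-\nu(z')\|_\zeta\le C(\|y^k-y'(X)\|+U).
\end{equation}
Thus $t_k=(\E\|y^k-y'(X)\|^2)^{1/2}$ satisfies $t_{k+1}\le qt_k+Cb^{-1/2}(t_k+U)$, where $\omega^{k+1}$ is absorbed because $U\ge s$. Choose $b_0$ so that $q+Cb_0^{-1/2}\le\bar q:=(1+q)/2$. Then $t_P\le\bar q^Pt_0+CU/\sqrt b$. Moreover,
\[
t_0\le C(1+\|c\|+s\|Z\|+\|e'\|)\le C(1+\|c\|)U/s .
\]
The choice of $P$ makes $\bar q^Pt_0\le CU/\sqrt b$. \qed

\emph{Lemma \ref{l3}.} Insert $\bar\nu(c)$ and $\bar\nu(c')$ in the definition of $U$. Since $Z$ is fresh, $s^2d\le1$ and $s\le\rho$, \eqref{noise} gives
\begin{equation}\label{EU}
\E U^2\le C\,\E\big[\rho^2+\|c-c'\|^2+\|e'\|^2+\|\nu(z')-\bar\nu(c')\|_\zeta^2\big].
\end{equation}
This needs no independence between $c$ and the anchor. For the empty anchor, $\E U^2\le C(\sigma^2+\rho^2)$.

The error $e=a-\cT(z)$ of a new anchor equals $e'$ plus a conditionally centered term of variance $\|\nu(z)-\nu(z')\|_\zeta^2/b$. Also,
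\[
\|\nu(z)-\bar\nu(c)\|_\zeta\le C\|y^P-y^*(X)\|+\|\nu^*(X)-\bar\nu(c)\|_\zeta .
\]
By \eqref{noise}, \eqref{dn} and Lemma \ref{l2}, there is a constant $C_1\ge1$ with
\begin{equation}\label{rec}
\E\|e\|^2\le\E\|e'\|^2+\frac{C_1\E U^2}{b},\qquad \E\|\nu(z)-\bar\nu(c)\|_\zeta^2\le C_1\Big(\rho^2+\E\|e'\|^2+\frac{\E U^2}{b}\Big).
\end{equation}
Put $C_0=3C_1$. We show by induction that an anchor obtained from the empty one by $k$ constructions is accurate and has $\E\|e\|^2\le k\tau^2/(J'+1)$. Passing to the parent raises the level, so $k\le J'+1$.

An anchor of level $j<J'$ has its center within $2^jD'$ of its parent's center, and $D'\ge\rho\ge\tau$. So \eqref{EU} and the induction hypothesis give $\E U^2\le C(2^jD')^2$. The same bound holds at level $J'$, because $2^{J'}D'\ge\sigma$. A large enough constant in the batch size gives $b\ge b_0$ and $C_1\E U^2/b\le\tau^2/(J'+1)$. Then \eqref{rec} closes the induction.

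Each center is within $(n_0-1)D\le\rho$ of the latest anchor's center. There are $I=\lceil S/n_0\rceil$ anchors, and at most $I2^{-j}+1$ of them have level $j$. We have $ID'\le SD+\bar\sigma$ and $2^{J'}D'\le2\bar\sigma$. Therefore
\[
\sum_{j=0}^{J'}(I2^{-j}+1)(2^jD')^2\le C\bar\sigma(SD+\bar\sigma).
\]
A construction takes at most $2b(P+1)$ calls, which proves the cost bound. \qed

\section{Proof of Lemma \ref{l4}}

By \eqref{acc} and \eqref{EU}, $\E U^2\le C\rho^2$. Let $\mathcal E=\hat F_{b_J}-F$. Since $b_J\ge r/\epsilon^2$, Lemma \ref{l2} gives
\[
\E\,\mathcal E(X)^2\le C(\tau^2+\rho^2/b_J)\le C\epsilon^2s^2 .
\]
Define $\xi=s^{-1}\E[\mathcal E(X)Z\mid\mathcal F]$. Applying Cauchy--Schwarz to $\langle\xi,u\rangle$ for each unit vector $u$ yields $\|\xi\|^2\le s^{-2}\E[\mathcal E(X)^2\mid\mathcal F]$. Hence
\begin{equation}\label{xi}
\E\|\xi\|^2\le C\epsilon^2 .
\end{equation}

\emph{Value estimator.} Averaging over $j$ telescopes, so $\tilde F(X)$ and $\hat F_{b_J}(X)$ have the same mean given $\mathcal F$ and $Z$. By the symmetry of $Z$ and the identity $\nabla F_s(c)=s^{-1}\E_Z[F(c+sZ)Z]$, we get $\E[v\mid\mathcal F]=\nabla F_s(c)+\xi$. With \eqref{xi}, this is the bias bound.

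All forward passes at $X$ approximate the same point $y'(X)$, and $2^{-j}\le p_j\le2^{1-j}$. Lemma \ref{l2} therefore gives
\[
\E[(\tilde F(X)-F(X))^2\mid\mathcal F,Z]\le CU^2+\sum_{j=1}^J\frac{CU^2}{p_jb_j}\le CJU^2 .
\]
The expected cost is $\tO(\sum_jp_jb_j)=\tO(1)$.

For a Lipschitz function $\phi$, Gaussian integration by parts gives $\E[\|Z\|^2\phi^2]=d\,\E\phi^2+2\E[\phi\langle Z,\nabla\phi\rangle]$. By Young's inequality,
\[
\E[\|Z\|^2\phi^2]\le2d\,\E\phi^2+4\E\|\nabla\phi\|^2 .
\]
Apply this, given $\mathcal F$, to $U(Z)$ and to $F(c+sZ)-F(c-sZ)$. Both are $Cs$-Lipschitz in $Z$. The second has mean zero, so its second moment is at most $Cs^2$ by the Poincar\'e inequality. It follows that $\E\|v\|^2\le Cs^{-2}(Jd\rho^2+ds^2)\le CJrd$.

\emph{Derivative estimator.} Condition on $\mathcal F$. Each $(X,y^k)$ has a density, so it avoids $\mathcal Z$ almost surely. Given the forward pass, the $A^k$ are independent and have means $\nabla\cT(X,y^k)$. After enlarging $b_0$ if necessary,
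\[
\E\|\psi^k\|^2\le(q^2+C/b_0)\E\|\psi^{k+1}\|^2\le\bar q^2\E\|\psi^{k+1}\|^2,\qquad \E\|v_k\|^2\le C\E\|\psi^{k+1}\|^2 .
\]
Summing the geometric series gives $\E\|v\|^2\le C$. The cost is $\cO(b_JP)$.

Fix a unit vector $u\in\R^d$. Starting from $\bar\chi^0=\chi^0=0$, define
\[
\bar\chi^{k+1}=\nabla\cT(X,y^k)(u,\bar\chi^k),\qquad \chi^{k+1}=\nabla\hat\cT^k(X,y^k)(u,\chi^k).
\]
Given the forward pass, the mean of $\langle v,u\rangle$ is the last coordinate of $\bar\chi^P$. With the samples and the $\omega^k$ frozen, $\hat F_{b_J}$ is a locally Lipschitz function of $X$. The chain rule applies almost surely and shows that the last coordinate of $\chi^P$ is $\partial_u\hat F_{b_J}(X)$.

By contraction, $\|\bar\chi^k\|\le C$. The $k$th batch is independent of $(X,y^k,\chi^k)$. So $t_k=(\E\|\chi^k-\bar\chi^k\|^2)^{1/2}$ satisfies $t_{k+1}\le qt_k+Cb_J^{-1/2}(1+t_k)$, which gives $t_P\le C\epsilon$ for large enough $b_0$.

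Both $\mathcal E(X)$ and $\partial_u\mathcal E(X)$ are square integrable, and the frozen randomness is independent of $Z$. Gaussian integration by parts thus gives $\E[\partial_u\mathcal E(X)\mid\mathcal F]=\langle\xi,u\rangle$. Consequently,
\[
\big|\langle\E[v\mid\mathcal F]-\nabla F_s(c)-\xi,\,u\rangle\big|\le C\epsilon
\]
for every unit $u$. The bias bound follows from \eqref{xi}. \qed

\section{Proofs of Theorems \ref{thm:sc} and \ref{thm:nc}}

\emph{Theorem \ref{thm:sc}.} Lemma \ref{l3} with $S=1$ and $D=\rho$ gives an accurate anchor at cost
\[
\tO((\sigma+\rho)^2/\tau^2)=\tO(d\sigma^2\epsilon^{-4}+r\epsilon^{-2}).
\]
The estimates in $\bar v^t$ are conditionally independent and cost $\tO(\Gamma\epsilon^{-2})$ in total. Since $\|\nabla F_s-\nabla F\|\le Ls\sqrt d=L\epsilon$, Lemma \ref{l4} gives $\E\|\bar v^t-\nabla F(x^t)\|^2\le C\epsilon^2$. The map $x\mapsto x-\nabla\Phi(x)/L$ is a $(1-\mu_0/L)$-contraction, so
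\[
(\E\|x^{t+1}-x^*\|^2)^{1/2}\le(1-\mu_0/L)(\E\|x^t-x^*\|^2)^{1/2}+C\epsilon .
\]
After $\cO(\log(1/\epsilon))$ iterations the mean-square error is at most $C\epsilon^2$. The iterates are bounded in $L^2$, so the term $\log(2+\|x^t\|)$ in $P$ has bounded mean. \qed

\emph{Theorem \ref{thm:nc}.} We follow the argument of \cite{cutkosky} and account for the bias. The uniform choice of $\lambda^t$ and Lemma \ref{l4} give
\[
\E[F_s(x^{t+1})-F_s(x^t)]=\E\langle\nabla F_s(c^t),w^t\rangle\le\E\langle v^t,w^t\rangle+CD_0\epsilon .
\]
On each block $B=\{iM,\dots,iM+M-1\}$, the regret bound for projected gradient steps reads
\[
\sum_{t\in B}\langle v^t,w^t\rangle\le-D_0\Big\|\sum_{t\in B}v^t\Big\|+\frac{2D_0^2}{\alpha}+\frac\alpha2\sum_{t\in B}\|v^t\|^2 .
\]
The last two terms have total mean at most $2D_0G\sqrt M$. Splitting $v^t-\nabla F_s(c^t)$ into a martingale difference and a bias gives
\[
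\E\Big\|\sum_{t\in B}(v^t-\nabla F_s(c^t))\Big\|\le G\sqrt M+CM\epsilon .
\]
Now sum over the blocks and use $F_s(0)-\inf F_s\le\Delta+C\delta\le C\Delta$. For the randomly selected block,
\[
\E\Big\|\frac1M\sum_{t\in B}\nabla F_s(c^t)\Big\|\le\frac{C\Delta}{SD_0}+\frac{3G}{\sqrt M}+C\epsilon\le C\epsilon .
\]
All centers of this block are within $\delta/2$ of the output $\hat x$. Further, $\nabla F_s(c^t)=\E_Z\nabla F(c^t+sZ)$, and the event $s\|Z\|\le\delta/2$ has probability at least $1-\epsilon$. Conditioning on this event changes the average above by at most $C\epsilon$ and places it in $\partial_\delta F(\hat x)$. Thus $\hat x$ is $(\delta,C\epsilon)$-stationary.

Finally, $\bar\sigma\le3\sigma$ and $SD=\cO(\Delta/\epsilon)$. By Lemma \ref{l3}, the anchors cost $\tO(\sigma\Delta/(\epsilon\tau^2))=\tO(d\sigma\Delta\delta^{-2}\epsilon^{-3})$. By Lemma \ref{l4}, the $S$ estimates cost $\tO(\Gamma\Delta\delta^{-1}\epsilon^{-3})$. \qed

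\section{Proof of Theorem \ref{thm:lb}}\label{appE}

Symbols introduced in this appendix are local to it, and all constants are universal. Fix a smooth nonincreasing $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Put
\[
\eta=\sqrt{20\Lambda/d},\qquad m=\lceil20\Lambda\rceil .
\]

\subsection{A Lower Level With Keys}

For $\tau>0$, $k\in\R$ and $Y=(y,w)\in\R\times\R^m$, define
\[
\Xi(k,y,w)=-\kappa ky\,\chi\Big(\frac{\|Y\|^2}{k^2+\tau^2}\Big).
\]
Let $\varsigma^2=k^2+\tau^2$. On the support of $\Xi$ we have $|k|,\|Y\|\le\varsigma$. There, for $j\le2$, the $j$th derivatives of $ky$ and of the cutoff have operator norms $\cO(\varsigma^{2-j})$ and $\cO(\varsigma^{-j})$. So $\|\nabla^2\Xi\|\le C\kappa$, uniformly in $\tau$ and $m$. Fix $\kappa\le1/2$ with $\|\nabla^2\Xi\|\le1/2$. Then $\frac12\|Y\|^2+\Xi$ is $\frac12$-strongly convex in $Y$. Its minimizer is $(\kappa k,0)$, because the cutoff equals $1$ near that point.

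Let $F_0,k:\R^d\to\R$ be $1$-Lipschitz $C^1$ functions with $|F_0(0)|\le1$ and $k(0)=0$. Let $b_1,\dots,b_T:\R^d\to[0,1]$ be $C^1$ functions with disjoint supports and $\|\nabla b_i\|\le1/(c_1\sigma)$, for a constant $c_1\le1$. Given keys $\theta_i\in\R^m$, put $\theta(x)=\sum_ib_i(x)\theta_i$. A sample $\zeta$ consists of independent vectors $\zeta_i\sim\cN(\theta_i,c_1^2\sigma^2I/m)$, $i\in[T]$. The instance has lower-level variable $y_1=(y,w)$ and
\begin{equation}\label{inst}
f=F_0(x)+y,\qquad g(\cdot\,;\zeta)=\frac{y^2+\|w\|^2}{2}-\sum_ib_i(x)\langle\zeta_i,w\rangle+\Xi\big(k(x),y,w-\theta(x)\big).
\end{equation}
The lower-level solution is $(\kappa k(x),\theta(x))$, so $F=F_0+\kappa k$.

Call the keys \emph{admissible} if $\|\theta_i\|\le\min\{1,c_1\sigma\}$ for all $i$. Then $\theta(\cdot)$ is $1$-Lipschitz and $\cH$ is $3$-Lipschitz. The noise has variance at most $\sigma^2$, and its Jacobian has Frobenius variance at most $1$. So Assumptions \ref{a1}--\ref{a3} hold with $\mu=1/2$, $\ell=4$ and $r=1$.

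\subsection{Simulating the Oracle}

The functions $F_0,k,b_i$ will be built from orthonormal vectors $u_1,\dots,u_T$, with $T\le d/2+1$. Let $P_i$ project onto the orthogonal complement of $u_1,\dots,u_{i-1}$. The \emph{$i$th truncation} is the instance given by the same formulas with $u_i,\dots,u_T$ replaced by zero. We will verify two properties.

(P1) In the $i$th truncation, $b_l\equiv0$ for $l>i$, and $k$ vanishes on the support of $b_i$.

(P2) The samples of the instance and of its $i$th truncation agree near every point $(x,y,w)$ with
\begin{equation}\label{blind}
|\langle u_j,x\rangle|\le\eta\|P_ix\|\ \text{ for all }j\ge i,\qquad \|w-\theta_i\|>2\tau .
\end{equation}

Draw the $u_i$ as a uniformly random orthonormal family, and independently draw $\theta_i\sim\cN(0,100\tau^2I/m)$. Let $n=\lfloor c_1^2\sigma^2/(100\tau^2)\rfloor$. The \emph{simulated run} has $T$ stages of $n$ calls each, and answers the calls of stage $i$ from the $i$th truncation. Its output $\tilde x$ is that of the algorithm, or $0$ if the algorithm has not stopped.

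\begin{lemma}\label{l6}
Suppose (P1) and (P2) hold, $\Lambda$ exceeds a universal constant, $T\le e^\Lambda$, $n\le e^{2\Lambda}$, and
\begin{equation}\label{small}
1600\,T\tau^2\le\min\{1,c_1\sigma\}^2 .
\end{equation}
Suppose the algorithm makes at most $Tn/8$ calls in expectation whenever the keys are admissible. Then, with probability at least $3/4$, the keys are admissible, the true output is $\tilde x$, and $|\langle u_T,\tilde x\rangle|\le\eta\|\tilde x\|$.
\end{lemma}

\begin{proof}
A query in stage $i$ of the simulated run depends on the directions only through $u_1,\dots,u_{i-1}$. Given these and the query, each $u_j$ with $j\ge i$ is uniform on the unit sphere of a space of dimension at least $d/2$. By the spherical cap bound, it violates \eqref{blind} with probability at most $2e^{-d\eta^2/4}=2e^{-5\Lambda}$. The same holds for $\tilde x$, viewed as a query in stage $T$.

By (P1), the answers before stage $i$ involve neither $\theta_i$ nor the $i$th component of any sample. An answer in stage $i$ involves $\theta_i$ only through the $i$th component of the queried sample. Condition on the directions, the algorithm's seed, the keys and sample components with index below $i$, and the at most $n$ components $\zeta_i$ queried so far. This determines the next query. The conditional law of $\theta_i$ is an isotropic Gaussian with variance at least $50\tau^2/m$ per coordinate; adaptive selection or reuse of samples does not change the likelihood of the distinct observations. A ball has the largest Gaussian mass when it is centered at the mean. So, for a standard Gaussian $Z'$ in $\R^m$, the Chernoff bound gives
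\[
\Pr(\|w-\theta_i\|\le2\tau)\le\Pr(\|Z'\|^2\le0.08m)\le(0.08e)^{m/2}\le2^{-m}.
\]

The union of all these events has probability at most $(Tn+1)(2Te^{-5\Lambda}+2^{-m})\le1/16$. Outside it, (P2) and induction show that the true and simulated runs agree for the first $Tn$ calls. By Markov's inequality and \eqref{small}, the keys are inadmissible with probability at most $1/16$. The keys are admissible and the true run exceeds $Tn$ calls with probability at most $1/8$.
\end{proof}

\subsection{Proof of Part (a)}

Take $T=1$, $b_1\equiv1$, $c_1=1$, $F_0=0$ and
\[
\kappa k(x)=-4\epsilon\langle u_1,x\rangle\,\chi\big(\|x\|^2/(A\epsilon)^2\big).
\]
For a large constant $A$ we have $\|\nabla^2F\|\le C/A\le1/2$, and the minimizer of $\frac12\|x\|^2+F$ is $x^*=4\epsilon u_1$. For small $\epsilon$, $k$ is $1$-Lipschitz and Assumption \ref{a4} holds.

Put $\tau=4A\epsilon^2\eta/\kappa$. The truncation has $k\equiv0$, which is (P1). At a point satisfying \eqref{blind}, we have $|k(x)|\le\tau$ and $\|w-\theta_1\|^2>k(x)^2+\tau^2$. So $\Xi$ vanishes nearby, which is (P2). Since $\tau^2\le C\epsilon^3$ and $\epsilon\le c\min\{1,\sigma\}$, \eqref{small} holds for small $c$. Also, $n=\Theta(d\sigma^2/(\epsilon^4\Lambda))$ and $n\le e^{2\Lambda}$.

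Suppose the algorithm makes at most $n/8$ calls in expectation. The simulated output is independent of $u_1$, so $\langle u_1,\tilde x\rangle\le0$ with probability at least $1/2$. By Lemma \ref{l6}, with probability at least $1/4$ the key is admissible and $\|\hat x-x^*\|\ge4\epsilon$. Hence some admissible instance has mean-square error at least $4\epsilon^2$, a contradiction. \qed

\subsection{A Chain With Two Length Scales}

Let $0<\gamma\le1$ and $a_j=\langle u_j,x\rangle$. Define
\begin{gather*}
R(x)=\|x\|^2-\sum_{j=1}^Ta_j^2\big(1-\chi(a_j/2)\big),\qquad V=\sqrt{R+\gamma^2},\\
S_i(x)=\sum_{j<i}(10-a_j)_+^2+(a_i-5)_+^2,\qquad \Psi(a,V)=a\big(1-\chi(Aa/V)\big),
\end{gather*}
where $A\ge1$ is chosen below. We record three facts.

First, $R$ is nonnegative with a universally bounded Hessian, so $\|\nabla R\|^2\le CR$. Hence $\|\nabla V\|\le C_V$ for a constant $C_V\ge1$, and $\|\nabla^2V\|\le C/\gamma$. Put $c_0=1/(4C_V)$.

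Second, $\|\nabla S_i\|^2=4S_i$ and $\nabla S_i$ is $2$-Lipschitz. So $\chi(S_i)$ and $\chi(S_i/4)$ have bounded, $C$-Lipschitz gradients. The closed sets $\{S_i\le4\}$ are disjoint, because $S_i\le4$ forces $a_i\le7$ and $a_j\ge8$ for $j<i$.

Third, $0\le\Psi\le a_+$, and $\Psi=0$ when $Aa\le V/2$. With $t=Aa/V$,
\[
\partial_a\Psi=1-\chi(t)-t\chi'(t)\in[0,C],\qquad \partial_V\Psi=t^2\chi'(t)/A\in[-C/A,0].
\]
For fixed $A$, the second derivatives of $\Psi$ are $\cO(1/V)$.

Now let
\[
Q_1=c_0V-7\sum_i\chi(S_i)\Psi(a_i+\gamma,V),\qquad K=-7\sum_i\chi(S_i)\big(\Psi(a_i+\gamma,V)-\Psi(\gamma,V)\big).
\]
Near any point at most one summand is nonzero, and $a_i\le6$ on the support of the $i$th summand. So $\|\nabla Q_1\|\le C_1$ for a constant $C_1$ independent of $A$. Fix $A>C_1+2$ so large that $7|\partial_V\Psi|\le c_0$. Then $Q_1$ and $K$ have bounded, $(C/\gamma)$-Lipschitz gradients.

Put $B=C_1+11$. Let $W$ be a smooth function that is zero on $(-\infty,2]$ and constant on $[11,\infty)$, with $0\le W'\le B$ and $W'=B$ on $[5,10]$. Define
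\[
Q_2(x)=\tfrac12\|x\|^2-\sum_jW(a_j)+Q_1(x).
\]

\begin{lemma}\label{l7}
$(i)$ If $a_T<5$, then $\|\nabla Q_2(x)\|\ge c_0/4$. $(ii)$ If $\eta\le1/(4A)$ and $|a_i|\le\eta V$, then the $i$th summand of $K$ is at most $C\eta\gamma$ in absolute value.
\end{lemma}

\begin{proof}
$(i)$ Write $\partial_j$ for the derivative along $u_j$. Let $\Pi$ project onto the orthogonal complement of $\{u_j:a_j>2\}$, and put $\xi=\Pi x$. Note that $R\le\|\xi\|^2$.

If some $a_j\in[5,10]$, then $\partial_jQ_2\le10-B+C_1=-1$. If $\|\xi\|\ge C_1+1$, then $\|\Pi\nabla Q_2\|\ge\|\xi\|-C_1\ge1$.

Suppose neither case occurs. Then $V\le C_1+2$. Let $i$ be the first index with $a_i<5$. Near $x$ we have $\chi(S_i)=1$, and all other summands vanish. Therefore
\[
\nabla Q_1=\lambda\nabla V-7(\partial_a\Psi)u_i,\qquad \lambda\in[c_0,2c_0],\qquad \|\lambda\nabla V\|\le\tfrac12 .
\]
If $A(a_i+\gamma)\ge V$, then $\partial_a\Psi=1$ and $\partial_iQ_2\le5+\frac12-7<-1$. So assume $a_i+\gamma<V/A$, which implies $a_i<1$. If some $a_j\in[1,2]$, then $j\ne i$ and $\partial_jQ_2\ge\frac12$.

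In the remaining case, $R=\|\Pi\cdot\|^2$ near $x$, and
\[
\Pi\nabla Q_2=(1+\lambda/V)\xi-7(\partial_a\Psi)u_i .
\]
Let $\varrho=\|\xi-(a_i)_+u_i\|$. Since $\partial_a\Psi\ge0$, the displayed vector has norm at least $c_0\varrho/V$. Since $(-a_i)_+\le\varrho$,
\[
V\le\varrho+(a_i)_++\gamma\le2\varrho+a_i+\gamma\le2\varrho+V/2 .
\]
Thus $\varrho\ge V/4$, which proves $(i)$.

$(ii)$ The summand vanishes unless $A(\eta V+\gamma)>V/2$, which forces $V<4A\gamma$. In that case it is at most $C|a_i|\le C\eta\gamma$ in absolute value.
\end{proof}

To control large queries, let $\bar R=(B+C_1+1)\sqrt T$ and
\[
\varpi(t)=\int_0^t\chi\Big(\frac{t'}{2\bar R}\Big)dt',\qquad \pi(x)=\varpi(\|x\|)\frac{x}{\|x\|},\qquad Q(x)=Q_2(\pi(x))+\|x\|-\varpi(\|x\|).
\]
The map $\pi$ is the identity on $\{\|x\|\le\bar R\}$ and takes values in the ball of radius $2\bar R$. It is $1$-Lipschitz, and its second derivative is $\cO(1/\bar R)$.

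At radius at least $\bar R$, the radial derivative of $Q_2$ is at least $\bar R-B\sqrt T-C_1\ge1$. The radial derivative of $Q$ there is thus at least $\varpi'+(1-\varpi')=1$. With Lemma \ref{l7}$(i)$,
\begin{equation}\label{large}
\langle u_T,\pi(x)\rangle<5\quad\Longrightarrow\quad\|\nabla Q(x)\|\ge c_0/4 .
\end{equation}
On the range of $\pi$ we have $\|\nabla Q_2\|=\cO(\bar R)$. So there is a constant $C_2$ such that $Q$ and $Q-K\circ\pi$ are $C_2\sqrt T$-Lipschitz with $(C_2/\gamma)$-Lipschitz gradients, $K\circ\pi$ is $C_2$-Lipschitz, and $Q(0)-\inf Q\le C_2T$.

\subsection{Proof of Part (b)}

Set
\[
\epsilon_1=\frac{16\epsilon}{c_0},\qquad \gamma=\frac{16C_2\delta}{c_0\sigma},\qquad T=\Big\lfloor\frac{\Delta}{C_2\epsilon_1\sigma}\Big\rfloor .
\]
Writing $\bar x=\pi(x/\sigma)$, use \eqref{inst} with
\[
\kappa k(x)=\epsilon_1\sigma K(\bar x),\qquad F_0(x)=\epsilon_1\sigma Q(x/\sigma)-\kappa k(x),\qquad b_i(x)=\chi(S_i(\bar x)/4).
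\]
For small $c$, we have $\gamma\le1$ and $T\ge1$. Since $T\epsilon^2=\cO(\Delta\epsilon/\sigma)$ is small, $F_0$ and $k$ are $1$-Lipschitz. Also $k(0)=0$, $|F_0(0)|\le C\epsilon\delta\le1$, and the $b_i$ meet the requirements for a universal $c_1$.

The objective $F(x)=\epsilon_1\sigma Q(x/\sigma)$ satisfies Assumption \ref{a5}, and $\nabla f$ and $\nabla F$ are $(\epsilon/\delta)$-Lipschitz. The condition on $d$ gives $T\le d/2$, $2\eta\bar R<1$ and $\eta\le1/(4A)$. Take $\tau=C_3\epsilon\delta\eta$ for a large constant $C_3$.

In the $i$th truncation, $a_i=0$. So $S_l\ge100$ for $l>i$, and the $i$th summand of $K$ is zero. The earlier summands vanish on the support of $b_i$. This proves (P1).

For (P2), take a point satisfying \eqref{blind} and evaluate $a_j$, $V$ and $S_l$ at $\bar x$, which is a positive multiple of $x$. For $j\ge i$ we have $|a_j|\le\eta\|P_i\bar x\|\le2\eta\bar R<1$. Near the point, therefore, $W(a_j)=0$ and $\chi(a_j/2)=1$ for $j\ge i$, $(a_i-5)_+=0$, and $S_l>4$ for $l>i$. It follows that $F_0$, all the $b_l$, and all summands of $K$ except the $i$th agree nearby with their truncations.

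If $S_i>1$, the $i$th summand vanishes nearby, and (P2) follows. If $S_i\le1$, then nearby $\theta(x)=\theta_i$ and the other summands vanish. In the truncation, $\Xi$ is then zero nearby because $k$ is. In the true instance, $\|P_i\bar x\|\le V$, so Lemma \ref{l7}$(ii)$ gives $|k(x)|\le C\epsilon_1\sigma\eta\gamma\le\tau$. As $\|w-\theta_i\|>2\tau$, the term $\Xi$ again vanishes nearby. This proves (P2).

We have $T\tau^2\le CT\epsilon^2\delta^2$, so \eqref{small} holds for small $c$. Also $T\le e^\Lambda$, $n\le e^{2\Lambda}$, and
\[
Tn=\Theta\big(d\sigma\Delta/(\delta^2\epsilon^3\Lambda)\big).
\]
Suppose the algorithm makes at most $Tn/8$ calls in expectation. On the event of Lemma \ref{l6}, $\langle u_T,\pi(\hat x/\sigma)\rangle<1$, so \eqref{large} gives $\|\nabla F(\hat x)\|\ge4\epsilon$. Every element of $\partial_\delta F(\hat x)$ is within $\epsilon$ of $\nabla F(\hat x)$. Hence some admissible instance has $\E\dist(0,\partial_\delta F(\hat x))\ge9\epsilon/4$, a contradiction. \qed

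\section{Proofs of Lemma \ref{l5} and the Corollaries}

\emph{Lemma \ref{l5}.} In $(a)$, strong convexity makes $\nabla_yg$ strongly monotone. The other conditions hold, with $r=1$, once $\ell$ is large enough.

For $(b)$, choose $\beta>0$ so that $y\mapsto y-\beta\nabla_yg(x,y)$ is a contraction, uniformly in $x$. Let $\Pi$ be the proximal map of the added function with step $\beta$, and define
\[
h_1(x,y)=y-\Pi(y)+\beta\nabla_yg(x,\Pi(y)).
\]
Since $\Pi$ is nonexpansive, $h_1$ is the identity minus a contraction, and so is strongly monotone. If $h_1(x,y)=0$, then $\Pi(y)$ is a fixed point of the proximal gradient map and solves the lower level. Use $f(x,\Pi(y))$ as the objective. Composition with $\Pi$ preserves unbiasedness, the variance bounds and the Lipschitz bounds of the samples. \qed

\emph{Corollary \ref{c1}.} The first and third statements follow from Theorems \ref{thm:sc}--\ref{thm:lb}. If $\nabla F$ is $L$-Lipschitz, then
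\[
\dist(0,\partial_\delta F(x))\le\|\nabla F(x)\|\le\dist(0,\partial_\delta F(x))+L\delta .
\]
The second statement follows from Theorems \ref{thm:nc} and \ref{thm:lb}$(b)$ with $\delta=\Theta(\epsilon/L)$. \qed

\emph{Corollary \ref{c2}.} The upper bound is Theorem \ref{thm:nc}. For the lower bound, keep the functions from part $(b)$ of Appendix \ref{appE} and replace \eqref{inst} by
\[
\phi_1(x;\zeta)=\Big(x,\sum_ib_i(x)\zeta_i\Big),\qquad \phi_2(x,w)=F_0(x)+\kappa k(x)\,\chi\Big(\frac{\|w-\theta(x)\|^2}{k(x)^2+\tau^2}\Big).
\]
The function $(k,w)\mapsto k\chi(\|w\|^2/(k^2+\tau^2))$ has a universally bounded gradient, so $\phi_2$ is $C$-Lipschitz for admissible keys. The Lipschitz constant of $\phi_1(\cdot;\zeta)$ is at most $1+\max_i\|\zeta_i\|/(c_1\sigma)$. Its second moment is bounded by a universal constant, because $m\ge\log T$.

The composition is again $F_0+\kappa k$. The last term of $\phi_2$ vanishes wherever $k=0$ or $\|w-\theta(x)\|^2>k^2+\tau^2$. These are the only properties of $\Xi$ used in (P2) and Lemma \ref{l6}. Counting each evaluation of $\phi_1$ or $\phi_2$ as one query, the proof of part $(b)$ applies unchanged. \qed

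\end{document}
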